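# When Do Random Stragglers Accelerate Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and Background

In distributed training, some gradients reach the parameter server late. Backup-worker schemes drop them [3], and staleness-aware schemes scale them down [12]. Wang, Ma and Jin [10] weight the gradients of the last $k$ steps by age and allow some of them to be missing. They prove convergence when the generalized curvature lies in $[a,b]$ and the stale weights are small. Their experiments suggest that some staleness helps, but their guarantee is no better than that of gradient descent, whose rate has order $1/\kappa$, where $\kappa=b/a$.

The pattern of missing gradients is also a source of randomness. We ask: **for which delay distributions can fixed age weights turn this randomness into the accelerated rate $1/\sqrt\kappa$?**

Let $\tau$ be the delay and $\ell_j=\mathbf P(\tau=j\mid\tau\ge j)$ its hazard rates. Under the regularity assumptions of Section 2.1, full acceleration is possible **if and only if $\sum_j\ell_j^2<\infty$**. More precisely, whenever $\ell_j\to0$, the best rate is

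$$\kappa^{-1/2}\exp\Big(-\Theta\Big(\sum_{j:\ \mathbf P(\tau\ge j)\ge\kappa^{-1/2}}\ell_j^2\Big)+O(1)\Big).$$

The weights that attain it increase with staleness. They work for every one-dimensional function of bounded generalized curvature, and no real weights beat this formula even on quadratics. Randomness is essential: on the first class, no deterministic schedule improves on gradient descent at all.

The closest earlier work concerns random step sizes. Arcsine-distributed inverse steps accelerate gradient descent on quadratics [5, 8], and Altschuler and Parrilo [1] extended this to separable functions. We borrow from [1] the use of logarithmic potentials and the martingale treatment of changing curvature. In those works the gradients are fresh and the step distribution is chosen freely. Here the probabilities are prescribed, and the longest steps use the stalest gradients.

Mitliagkas et al. [7] showed that asynchrony acts like momentum on the expected iterate. With a fixed delay, gradient descent is unaccelerated [2], while a specially designed momentum method accelerates on all smooth strongly convex functions [4]. The update studied here has no momentum term, no schedule and no random choices of its own.

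## 2 Theoretical Analysis

### 2.1 Setting

The gradient requested at step $i\ge0$ arrives at step $t_i=i+\tau_i$, where the $\tau_i$ are i.i.d. Write $I_i=\{i,\dots,t_i\}$. Given real weights $\alpha_j$, with $\alpha_j=0$ for $j\ge k$, the update is

$$w_{t+1}=w_t-\sum_{i=\max(0,t-k+1)}^{t}\alpha_{t-i}\,\mathbb 1[\tau_i=t-i]\,\nabla f(w_i).\tag{1}$$

This is update (11) of [10], with weights indexed by age and each gradient used when it arrives.

Put $p_j=\mathbf P(\tau=j)$, $P_j=\mathbf P(\tau\ge j)$ and $\ell_j=p_j/P_j$. Throughout we assume

$$p_0\ge p_1\ge\cdots>0,\qquad \mathbf E\tau^8<\infty .$$

Positive constants $c,C$, and the constants implicit in $\asymp$, depend only on this law. For $v$ in the *cell* $(P_{j+1},P_j]$ let $\ell(v)=\min(1,p_j/v)$, and define

$$S(\kappa)=\int_{\kappa^{-1/2}}^1\ell(v)\,\frac{dv}{v}.$$

A full cell contributes between $\ell_j^2$ and $\ell_j^2/(1-\ell_j)$. Thus $S$ is bounded exactly when $\sum\ell_j^2<\infty$.

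We will use that $v\ell(v)$ is nondecreasing, and that

$$j+1\le CP_j^{-1/8},\qquad \ell_j\ge cP_j^{1/8},\qquad \ell(v)\ge cv^{1/8}.\tag{2}$$

The first bound is Markov's inequality. It gives an $n\le CP_j^{-1/8}$ with $P_n\le P_j/2$. Then $P_j/2\le np_j$, which gives the other two.

### 2.2 One-dimensional Case

**Definition 1.** *Generalized Curvature [11].* The class $\mathcal G$ consists of the $C^1$ functions $f:\mathbb R\to\mathbb R$ with $f'(w)=h(w)(w-w^*)$ and $h(w)\in[a,b]$, where $0<a<b$. Convexity is not required.

**Definition 2.** *Rate.* Weights attain the rate $\gamma$ on a class if, for every $\gamma'<\gamma$,

$$\sup_{f,w_0}\ \mathbf P\big(|w_T-w^*|>e^{-\gamma'T}|w_0-w^*|\big)\to0\quad\text{as }T\to\infty .$$

**Theorem 1.** *Assume $\ell_j\to0$. There is a sequence $0=\bar\alpha_0<\bar\alpha_1<\cdots$, depending only on the delay law, with the following property. For every large $\kappa$ there is a $k$ such that the weights $\alpha_j=\bar\alpha_j/b$, $j<k$, attain on $\mathcal G$ the rate*

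$$c\,\kappa^{-1/2}e^{-CS(\kappa)}.$$

*The probability in Definition 2 decays exponentially in $T$, so the rate also holds almost surely. If $\sum\ell_j^2<\infty$, then $\bar\alpha_j\asymp P_j^{-2}$ for $j\ge1$.*

*Proof.* Only the products of weights and curvatures matter. We may therefore take $b$ to be a small constant, which is chosen in Step 5. Since $\ell_j\to0$, we have $P_{j+1}\asymp P_j$.

**Step 1: the weights.** Let $\mu$ be a constant, chosen in Step 2. Pick $v_*\le1$ with $\mu\ell(v)\le1/20$ on $(0,v_*]$. Put $\eta=\mu\ell$ on that interval and $\eta=0$ beyond it. Define $s$ on $[0,\infty)$ by

$$s(0)=0,\qquad s'(v)=\exp\int_v^\infty\eta(t)\,\frac{dt}{t}.$$

For $t<v$ we have $1\le s'(t)/s'(v)\le(v/t)^{1/20}$. Hence, whatever $\mu$ is,

$$\frac{19}{20}\le\frac{vs'(v)}{s(v)}\le1,\qquad s(v)\ge v,\qquad s(v)\le2v^{19/20}\ \text{ for }v\le1.\tag{3}$$

Let $k$ be the least index with $s(P_k)\le\sqrt a/2$. Set $\alpha_0=0$ and

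$$\alpha_j=\frac1{p_j}\int_{P_{j+1}}^{P_j}\frac{dv}{s(v)^2}\qquad(1\le j<k).$$

These weights increase, and $\alpha_j\le CP_j^{-2}$. If $\sum\ell_j^2<\infty$, then $s(v)\asymp v$ and $\alpha_j\asymp P_j^{-2}$.

**Step 2: the drift without staleness.** Put $\delta_j=\ell_j/2$ and

$$\phi_j(x)=\log\max\{|1-x|,\ \delta_j(1+x)\},\qquad U(h)=\sum_{j=1}^{k-1}p_j\phi_j(\alpha_jh).$$

We show that

$$U(h)\le-P_k-ch^{45/76}+Ch\qquad(a\le h\le P_1^2/16).\tag{4}$$

First we compare each term of $U$ with an average over its cell. Let $Z=s(v)^{-2}$, with $v$ uniform on cell $j$, and let $\omega=\ell_j\alpha_jh$. By (3), $Z\asymp\alpha_j$. The variable $Zh$ has mean $\alpha_jh$, a range of length at most $C\omega$, and density at most $C/\omega$.

Suppose $|1-\alpha_jh|$ exceeds a large constant times $\omega$. Then $\phi_j(\alpha_jh)=\log|1-\alpha_jh|$. Taylor expansion about the mean shows that this exceeds $\mathbf E\log|1-Zh|$ by at most $C\omega^2/(1-\alpha_jh)^2$.

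Otherwise $|1-Zh|\le C\omega$ and $\phi_j(\alpha_jh)\le\log\omega+C$, while the density bound gives $\mathbf E\log|1-Zh|\ge\log\omega-C$. In both cases, for every $v$ in the cell,

$$\phi_j(\alpha_jh)-\mathbf E\log|1-Zh|\le C\min\Big\{1,\frac{\ell(v)^2}{(s(v)^2/h-1)^2}\Big\}.\tag{5}$$

Define $v_h\le1/4$ by $s(v_h)^2=h$, and put

$$\lambda=2v_h\ell(2v_h),\qquad \mathcal E=\int_{v_h}^1\frac{h}{s(v)^2}\,\ell(v)\,dv .$$

Integrating only over $[2v_h,4v_h]$ gives $\mathcal E\ge c\lambda$. By (2) and (3), $\lambda\ge cv_h^{9/8}\ge ch^{45/76}$.

Since $s(v)^2/v$ increases, $|s(v)^2/h-1|\ge|v/v_h-1|$. The minimum in (5) is therefore at most

- $\min(1,4\lambda^2/v^2)$ for $v\le v_h/2$;
- $\min(1,4\lambda^2/(v-v_h)^2)$ for $v_h/2\le v\le2v_h$;
- $4\ell(v)h/s(v)^2$ for $v\ge2v_h$.

Its integral is at most $12\lambda+4\mathcal E$. Hence

$$U(h)\le\int_{P_k}^{P_1}\log|1-h/s(v)^2|\,dv+C_1\mathcal E,\tag{6}$$

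where $C_1$ does not depend on $\mu$. Choose $\mu=C_1+1$.

Next let $G(r)=\int_0^r\log|1-t^{-2}|\,dt$. Direct integration gives $G(\infty)=0$. The integrand is first positive and then negative, so $G\ge0$. For $r\ge1$ we have $G(r)=-\int_r^\infty\log(1-t^{-2})\,dt\ge1/r$.

The density $dv/ds=1/s'(v)$ is bounded and nondecreasing, with differential $\eta(v)\,dv/(vs'(v))$. Changing variables to $s$ and integrating by parts gives

$$\begin{aligned}
\int_0^\infty\log\Big|1-\frac h{s(v)^2}\Big|\,dv
&=-\sqrt h\int_0^\infty G\Big(\frac{s(v)}{\sqrt h}\Big)\frac{\eta(v)\,dv}{vs'(v)}\\
&\le-\int_{v_h}^\infty\frac{h\,\eta(v)}{s(v)^2}\,dv\ \le\ -\mu\mathcal E+\frac{\mu h}{v_*}.
\end{aligned}$$

In the integral on the left, the range $v\le P_k$ contributes at least $P_k\log3$, and the range $v\ge P_1$ contributes at least $-2h/P_1$. Together with (6), this proves (4).

**Step 3: a pathwise bound for staleness.** Normalize $w^*=0$ and $w_0=1$. Call gradient $i$ *used* if $1\le\tau_i<k$. Put

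$$h_i=h(w_i),\quad x_i=\alpha_{\tau_i}h_i,\quad y_i=\frac{x_i}{1+x_i},\quad K_i=\frac1{\max\{|1-2y_i|,\delta_{\tau_i}\}}.$$

Then $1\le K_i\le1/\delta_{\tau_i}$ and $(1+x_i)/K_i=e^{\phi_{\tau_i}(x_i)}$. An unused gradient has $x_i=0$ and $K_i=1$. In Steps 3 and 4, conditions on the intervals $I_i$ refer only to used gradients.

Apply the used gradients one at a time in order of arrival, breaking ties by index. Write $m\to n$ if $m$ is applied before $n$ and $t_m\in I_n$. Define

$$W_n=\prod_{r:\ I_r\cap I_n\ne\emptyset}K_r,\qquad \xi_n=\sum_{m\to n}y_ny_mW_nW_m .$$

We claim that

$$\log|w_T|\le\sum_{n\text{ used},\ t_n<T}\big[\phi_{\tau_n}(x_n)+\log(1+\xi_n)\big].\tag{7}$$

For the proof of (7) only, number the used gradients in order of application. Let $\hat w_n$ be the value after $n$ applications, and suppose that gradient $n$ was computed at $\hat w_{\sigma(n)}$. Then

$$\hat w_n=\hat w_{n-1}-x_n\hat w_{\sigma(n)}=(1-x_n)\hat w_{n-1}-x_n\sum_{\sigma(n)<m<n}x_m\hat w_{\sigma(m)} .$$

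Let $\Pi_n=\prod_{r\le n}(1+x_r)(1+\xi_r)/K_r$, and assume $|\hat w_r|\le\Pi_r$ for $r<n$. For each $m$ in the sum,

$$x_m\Pi_{\sigma(m)}\le y_m\Pi_{n-1}\prod_{\sigma(m)<r<n}K_r .$$

Every $r$ with $\sigma(m)<r\le n$ arrives during $I_m\cup I_n$, so $\prod_{\sigma(m)<r\le n}K_r\le W_mW_n$. Thus $|\hat w_n|\le\Pi_n$, and (7) follows by induction.

Return to indexing by request time, and let $\theta=3/10$. Separating the cases $y_r\le1/4$ and $y_r>1/4$ gives $K_r^2-1\le12\delta_{\tau_r}^{-2}y_r$. Also $y_r\le x_r^\theta$. By (2), uniformly in $k$,

$$\sum_j(j+1)p_j\delta_j^{-2}(1+\alpha_j^\theta)\le C\sum_jp_jP_j^{-39/40}\le C\int_0^1v^{-39/40}dv\le C.\tag{8}$$

So there is a constant $C_2$ with

$$\mathbf E[K_r^2\mid\tau_0,\dots,\tau_{r-1}]\le\exp(2C_2h_r^\theta).\tag{9}$$

Put $\Sigma_n=C_2\sum_{r\in I_n}h_r^\theta$, where $r$ runs over all times in $I_n$, and put $M_n=W_ne^{-\Sigma_n}$. Since $\Sigma_n\le1+\Sigma_n^2$,

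$$\log(1+\xi_n)\le\Sigma_n^2+\sum_{m\to n}\Sigma_m^2+e^2\sum_{m\to n}y_ny_mM_nM_m .$$

We bound these terms by

$$\Sigma_m^2\le C|I_m|\sum_{r\in I_m}h_r^{2\theta},\qquad y_ny_mM_nM_m\le(\alpha_{\tau_n}\alpha_{\tau_m})^\theta\big(h_n^{2\theta}M_n^2+h_m^{2\theta}M_m^2\big).$$

Collecting the coefficient of each $h_r^{2\theta}$ gives

$$\sum_{n\text{ used},\ t_n<T}\log(1+\xi_n)\le C\sum_{r<T}h_r^{3/5}(Y_r+Y_r'),\tag{10}$$

where

$$Y_r=\sum_{m:\ r\in I_m}|I_m|\big(1+\#\{n\ne m:t_m\in I_n\}\big),\qquad
Y_r'=\alpha_{\tau_r}^\theta M_r^2\sum_{m\ne r:\ I_m\cap I_r\ne\emptyset}\alpha_{\tau_m}^\theta ,$$

and $Y_r'=0$ if $r$ is unused.

**Step 4: the curvature cannot anticipate pending gradients.** Let $\mathcal F_r$ record the indices and delays of the used gradients that arrive before step $r$. It determines $h_r$. Given $\mathcal F_r$, the delays remain independent. A gradient that has not been recorded may simply have had delay $0$, so

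$$\mathbf P(\tau_i=j\mid\mathcal F_r)\le p_j/p_0\qquad\text{whenever }i+j\ge r.\tag{11}$$

Every gradient counted in $Y_r$ arrives at step $r$ or later. Hence $\mathbf E[Y_r\mid\mathcal F_r]\le C\,\mathbf E(\tau+1)^2\,\mathbf E(\tau+1)\le C$.

For $Y_r'$, fix $m\neq r$ and the event $\{\tau_r=j,\ \tau_m=l\}$. On this event,

$$M_r^2\le\delta_j^{-2}\delta_l^{-2}\prod_{\substack{i<r,\ i\ne m\\ r\in I_i}}\delta_{\tau_i}^{-2}\prod_{\substack{r<i\le r+j\\ i\ne m}}K_i^2e^{-2C_2h_i^\theta}.$$

Integrate out $\tau_{r+j},\dots,\tau_r$ in that order, and then the earlier delays given $\mathcal F_r$. By (9), each factor of the last product contributes at most $1$. The two prescribed delays contribute at most $p_jp_l/p_0$. By (11) and (8), the first product contributes at most $\exp(\sum_nnp_n\delta_n^{-2}/p_0)\le C$.

There are at most $j+l$ choices of $m$. So (8) gives $\mathbf E[Y_r'\mid\mathcal F_r]\le C$.

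**Step 5: conclusion.** Let $Z_r=\phi_{\tau_r}(x_r)+Ch_r^{3/5}(Y_r+Y'_r)$, with $C$ as in (10). Then $\log|w_T|\le\sum_{r<T}Z_r+O_k(1)$, and

$$\mathbf E[Z_r\mid\mathcal F_r]\le-P_k-ch_r^{45/76}+Ch_r+Ch_r^{3/5}.$$

These constants do not depend on $a$, $b$ or $k$. Since $45/76<3/5$, we can fix $b$ so small that the right side is at most $-P_k$.

The $Z_r$ are bounded uniformly in $r$ and $f$, and $Z_r$ is $\mathcal F_{r+2k}$-measurable. Azuma's inequality, applied to each residue class modulo $2k$, gives the rate $P_k$ with exponentially small failure probability.

It remains to estimate $P_k\asymp P_{k-1}$. Let $v_0=\kappa^{-1/2}$. If $P_{k-1}\ge v_0$, we are done. Otherwise, since $s(v)^2/v$ increases and $s(v_0)\le2v_0e^{\mu S(\kappa)}$,

$$P_{k-1}\ge v_0\frac{s(P_{k-1})^2}{s(v_0)^2}\ge\frac{v_0\,a}{4s(v_0)^2}\ge\frac b{16}\,\kappa^{-1/2}e^{-2\mu S(\kappa)}.\qquad\square$$

### 2.3 High Dimensional Case

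**Theorem 2.** *Let $\nabla f(w)=H(w)(w-w^*)$ on $\mathbb R^d$. Suppose that all the matrices $H(w)$ are diagonal in one orthonormal basis, with eigenvalues in $[a,b]$. Then Theorem 1 holds for $\|w_T-w^*\|$, with the same weights and rate.*

*Proof.* Each coordinate in that basis obeys the scalar recursion, with a curvature $h_r\in[a,b]$ determined by $\mathcal F_r$. The proof of Theorem 1 used nothing else about $h_r$. Take a union bound over the coordinates. $\square$

**Example 1.** *Ridge Regression.* Theorem 2 covers all strongly convex quadratics and all separable smooth strongly convex functions. For $\|Xw-y\|^2+\lambda\|w\|^2$, with $n$ data points of norm at most one, we may take $\kappa=1+n/\lambda$. If $\sum\ell_j^2<\infty$ and $n/\lambda$ is large, the guaranteed rate has order $\sqrt{\lambda/n}$, against $\lambda/n$ for gradient descent.

## 3 Extension to Arbitrary Weights

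We now show that the loss in Theorem 1 is unavoidable. We do not assume $\ell_j\to0$ here.

**Theorem 3.** *Let $\kappa$ be large. If some window $k$ and some real weights attain the rate $\gamma$ on the quadratics $hw^2/2$, $h\in[a,b]$, then*

$$\gamma\le C\kappa^{-1/2}e^{-cS(\kappa)}.$$

*Together with Theorem 1, this shows that the best rate on $\mathcal G$ has order $\kappa^{-1/2}$ if $\sum\ell_j^2<\infty$, and is $o(\kappa^{-1/2})$ otherwise. The same holds on quadratics.*

The idea is that age $j$ forces a cluster of zeros of the error polynomial near $1/\alpha_j$, and clustered zeros waste contraction.

We use the Jensen and Poisson–Jensen formulas for subharmonic functions [9]. We also use two standard facts about the half-disc $\{|u|<\rho,\ \operatorname{Re}u>0\}$.

- **(H1)** A subharmonic function that is at most $M\ge0$ on the half-disc, and at most $0$ on its diameter, is at most $CM\operatorname{Re}u/\rho$ for $|u|^2\le\rho^2/2$.
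- **(H2)** For $|u|,|u'|\le\rho/2$, the Green function is at least $c\operatorname{Re}u\operatorname{Re}u'/\rho^2$. For $u'$ on the diameter, the Poisson kernel is at least $c\operatorname{Re}u/\rho^2$.

Both follow from the formulas for the disc by odd reflection.

*Proof.* Take $b=1$, so that $a=1/\kappa$, and assume $\gamma>0$.

**Step 1: a subharmonic growth exponent.** Call $t$ a *cut* if $t_i<t$ for all $i<t$. Every $t$ is a cut with probability at least $\prod_{j\ge1}(1-P_j)>0$. The cuts thus form a renewal process whose block length $N$ has finite mean.

Each block multiplies the iterate by an independent copy of $B(h)$, where

$$B(z)=\sum_{\mathcal I}\prod_{i\in\mathcal I}(-\alpha_{\tau_i}z).$$

The sum is over the sets $\mathcal I\subseteq\{0,\dots,N-1\}$ whose intervals $I_i$ are pairwise disjoint. This follows from (1) by induction.

Let $\nu_j$ be the expectation of $\mathbb 1[\tau_0=j]$ times the zero-counting measure of $B$, divided by $\mathbf EN$. Put $\nu=\sum_j\nu_j$ and

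$$L(z)=\frac{\mathbf E\log|B(z)|}{\mathbf EN}=\int\log|1-z/\zeta|\,d\nu(\zeta).$$

The interchange is valid because Jensen's formula bounds the sum of $\log(1+|z/\zeta|)$ over the zeros by $N\log(2+2|z|\max_j|\alpha_j|)$. So $L$ is subharmonic and $L(0)=0$. By Wald's identity,

$$L(z)\le\Lambda(|z|),\qquad\Lambda(s):=\sum_jp_j\log(1+|\alpha_j|s).$$

Along the cuts, $T^{-1}\log|w_T/w_0|\to L(h)$ almost surely. Since each $T$ is a cut with probability bounded below, $V=L+\gamma$ satisfies $V\le0$ on $[a,1]$.

Also $V\le\log^+|z|+O(1)$. By the maximum principle, $V$ is at most the Green function of the complement of $[a,1]$ with pole at infinity. Applying (H1) in the variable $u=\sqrt{a-z}$ gives an absolute constant $A_0\ge1$ with

$$V(z)\le A_0\operatorname{Re}\sqrt{a-z}\qquad(|z-a|\le1/4).\tag{12}$$

Write $\nu(s)=\nu\{|\zeta|\le s\}$. Jensen's formula gives $\nu(s)\le C\sqrt s$ for $a\le s\le1/20$.

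**Step 2: each age creates zeros.** Put $m(s)=\sum_jp_j\min(1,|\alpha_j|s)$ and $C_0=64\,\mathbf EN$. For $\alpha_j\ne0$ write $\beta_j=1/\alpha_j$. We claim that

$$C_0(j+1)m(|\beta_j|)\le\varepsilon\le\tfrac12\quad\Longrightarrow\quad\nu_j\{|\zeta-\beta_j|\le\varepsilon|\beta_j|\}\ge p_j/C_0.\tag{13}$$

Given $\tau_0=j$, the block ends after at most $j$ renewals of the sequence $\tau_1,\tau_2,\dots$. By Wald's identity, $X=\sum_{0<i<N}\min(1,2|\alpha_{\tau_i}\beta_j|)$ has conditional mean at most $2j\,\mathbf EN\,m(|\beta_j|)\le\varepsilon/32$. So $X\le\varepsilon/16$ with conditional probability at least $1/2$.

On that event, write $B=B_1-\alpha_jzB_2$ by separating the sets $\mathcal I$ that contain $0$. On $|z|\le2|\beta_j|$, both $|B_1-1|$ and $|B_2-1|$ are at most $e^X-1\le\varepsilon/8$. Rouché's theorem, applied against $1-\alpha_jz$, gives a zero in the stated disc. This proves (13).

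Let $F(s)=\mathbf P(|\alpha_\tau|s\ge1)$. Apply (13) with $\varepsilon=1/2$, and use Markov's inequality for the ages that violate its hypothesis. This gives

$$F(s)\le C_0\nu(2s)+C_3m(s)^2.$$

Next we show that $m$ is small at a fixed scale. The block with $\tau_0=j$ and $\tau_1=\dots=\tau_j=0$ has probability $p_jp_0^j$ and polynomial $(1-\alpha_0z)^j-\alpha_jz$. For fixed $j$ and small $a$, the bound $\nu(s)\le C\sqrt s$ keeps its zeros at distance at least some $c_j>0$ from the origin. This bounds its linear coefficient $j\alpha_0+\alpha_j$. Starting with $j=0$, we find that $|\alpha_j|$ is bounded in terms of $j$ and the law.

Apply this to finitely many ages that carry nearly all the probability. We obtain a constant $R_0\le1/40$ with $C_3m(R_0)\le1/20$ for all large $\kappa$. Therefore

$$F(s)\le C_0\nu(2s)+m(s)/20\qquad(s\le R_0).\tag{14}$$

**Step 3: good scales.** Let $D\ge e^4$ be a constant, chosen at the end of this step. Until then, no constant depends on $D$. Put $R_n=R_0D^{-n}$, and let $n_1$ be the last $n$ with $R_n\ge a$.

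For $1\le n\le n_1$, let $A_n$ be the least constant with $V\le A_n\operatorname{Re}\sqrt{a-z}$ on $|z-a|\le R_n$. Since $V(0)=\gamma$, we have $A_0\ge A_1\ge\dots\ge A_{n_1}\ge\gamma/\sqrt a$. Set

$$v_n=A_n\sqrt{R_n},\qquad d_n=\log\frac{A_{n-1}}{A_n},\qquad\Delta=\log\frac{A_0\sqrt a}{\gamma}\ \ge\ \sum_nd_n.$$

It suffices to prove $S(\kappa)\le C(1+\Delta)$.

Call $n$ *good* if $A_{n-i}\le e^iA_n$ for all $0\le i\le n$. Each bad index ends an interval of indices on which the average of $d$ exceeds $1$. Selecting such intervals greedily from the right shows that there are at most $\Delta$ bad indices.

Fix a good $n\ge4$. We claim that

$$\Lambda(R)\le CA_n\sqrt R\qquad\text{for }R\in\{R_{n-1},R_{n-3}\}.\tag{15}$$

Put $\psi(s)=A_n\sqrt s\,(s/R)^{1/4}$. Goodness, (12) and $D\ge e^4$ give $\max_{|z|\le s}L\le C\psi(s)$ for $R\le s\le6R_0$. They also give $\psi(R_0)\ge c$. By Jensen's formula, for $R\le s\le R_0$,

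$$\nu(2s)+\int_0^s\nu(2t)\frac{dt}t\le C\psi(s).$$

For these $s$ we have $s/R_0\le C\psi(s)$, and

$$\Lambda(s)=\int_0^\infty\frac{sF(t)\,dt}{t(t+s)}\le\int_0^sF(t)\frac{dt}t+s\int_s^{R_0}F(t)\frac{dt}{t^2}+\frac s{R_0}.$$

Let $Q$ be the maximum of $\Lambda/\psi$ on $[R,R_0]$. Termwise comparison gives $m\le2\Lambda$ and $\int_0^sm(t)\,dt/t\le2\Lambda(s)$. Also $s\int_s^\infty\psi(t)t^{-2}dt=4\psi(s)$. Substituting (14) now yields $Q\le C+(2+8)Q/20$. So $Q\le C$, which proves (15).

At the middle scale $R'=R_{n-2}$, (H1) gives $A_n\sqrt{R'}\le C(\gamma+\Lambda(3R'))$. Here $\gamma\le A_n\sqrt{R'}/D$ and $\Lambda(3R')\le3\Lambda(R')$. For large $D$ it follows that $\Lambda(R')\ge cA_n\sqrt{R'}$.

Ages with $|\alpha_j|R'<1/D$ contribute at most $(2/D)\Lambda(DR')$ to $\Lambda(R')$. Ages with $|\alpha_j|R'>D$ contribute at most $(1+2\log D)\Lambda(R'/D)$. By (15), these two contributions total at most $\Lambda(R')/2$ for large $D$.

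The remaining ages thus have probability at least $cDv_n/\log(1+D)$. We fix $D$ so large that

$$\sum_{j:\ R_{n-1}\le|\beta_j|\le R_{n-3}}p_j\ge2v_n.\tag{16}$$

**Step 4: the loss at a good scale.** Write $v=v_n$ and $R=R_n$. Since $v\le A_0\sqrt R$, we can make $v$ as small as needed by taking $n\ge n_0$, where $n_0\ge4$ is a constant.

Let $\mathcal J$ consist of the ages in (16) with $P_j\ge v$. The omitted ages have total probability less than $v$, so $\sum_{\mathcal J}p_j\ge v$. Every $j\in\mathcal J$ has $p_j\ge v\ell(v)$ and $j+1\le Cv^{-1/8}$.

Put $r=\ell(v)R/(2e^5C_0)$. For $j\in\mathcal J$, (2) and (15) give

$$r/|\beta_j|\ge cv^{1/8},\qquad(j+1)m(|\beta_j|)\le Cv^{7/8}.$$

So (13) applies, and $\nu_j$ has mass at least $p_j/C_0$ within distance $r$ of $\beta_j$.

Let $h$ be real and within $r$ of some positive $\beta_j$, $j\in\mathcal J$. On $|z-h|\le2er$ we have $\operatorname{Re}z-a\ge R$. Hence $\operatorname{Re}\sqrt{a-z}\le|\operatorname{Im}z|/(2\sqrt R)$ there, and

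$$V(z)\le A_{n-4}\,\frac{er}{\sqrt R}\le\frac{v\ell(v)}{2C_0}.$$

Jensen's formula centered at $h$ gives

$$V(h)\le\frac{v\ell(v)}{2C_0}-\nu\{|\zeta-h|\le2r\}\le-\frac1{2C_0}\sum_{j\in\mathcal J:\ |h-\beta_j|\le r}p_j.\tag{17}$$

Now apply the Poisson–Jensen formula to the nonnegative superharmonic function $A_{n-4}\operatorname{Re}u-V(a-u^2)$ on the half-disc of radius $\sqrt{R_{n-4}}$. Evaluate it at a point with $|u|^2\le R$, and use (H2).

- A positive $\beta_j$ contributes at least $cp_jrR^{-3/2}\operatorname{Re}u$, through the boundary values (17).
- A negative $\beta_j$ contributes at least $cp_jR^{-1/2}\operatorname{Re}u$, through its zeros, which satisfy $\operatorname{Re}\sqrt{a-\zeta}\ge\sqrt R$.

These contributions add, by (17) and because $\nu=\sum\nu_j$. Since $r\le R$, we get $A_{n-4}-A_n\ge cvrR^{-3/2}\ge cA_n\ell(v)$. Therefore

$$\ell(v_n)\le C(d_{n-3}+d_{n-2}+d_{n-1}+d_n)\qquad\text{for good }n\ge n_0.\tag{18}$$

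**Step 5: summing over scales.** By (18) and the count of bad indices, $\sum_{n=n_0}^{n_1}\ell(v_n)\le C\Delta$. We have $v_n/v_{n+1}=\sqrt D\,e^{d_{n+1}}$. Since $v\ell(v)$ is nondecreasing and $\ell\le1$,

$$\int_{v_{n+1}}^{v_n}\ell(v)\frac{dv}v\le\sqrt D\,\ell(v_n)+d_{n+1}.$$

Finally, $\log(1/v_{n_0})\le\Delta+C$ and $v_{n_1}\le C\sqrt a$. Summing gives $S(\kappa)\le C(1+\Delta)$. $\square$

**Example 2.** *Straggler Tails.* Theorems 1 and 3 give the following best rates, both on $\mathcal G$ and on quadratics. Among Weibull tails, the threshold is $e^{-\sqrt j}$.

| $\mathbf P(\tau\ge j)$ | Best rate |
|---|---|
| $(j+1)^{-q}$, $q>8$ | $\Theta(\kappa^{-1/2})$ |
| $e^{-j^q}$, $0<q<1/2$ | $\Theta(\kappa^{-1/2})$ |
| $e^{-\sqrt j}$ | $\kappa^{-1/2}(\log\kappa)^{-\Theta(1)}$ |
| $e^{-j^q}$, $1/2<q<1$ | $\kappa^{-1/2}\exp\big(-\Theta((\log\kappa)^{2-1/q})\big)$ |

## 4 Extension to Deterministic Schedules

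Now fix the arrival pattern in advance, and allow time-varying weights and unlimited memory:

$$w_t=w_0-\sum_{i<t}g_{t,i}f'(w_i),\qquad g_{t,i}\in\mathbb R.\tag{19}$$

This includes momentum methods with prescribed coefficients. Lessard and Seiler [6] showed that the sector condition, used as a quadratic constraint, cannot certify a time-invariant method faster than gradient descent. The next theorem bounds the actual worst case, in one dimension and at every horizon. Its hard functions need not be convex.

**Theorem 4.** *Let $\rho=(\kappa-1)/(\kappa+1)$. For every method (19) and every $T$,*

$$\sup_{f\in\mathcal G,\ w_0\ne w^*}\frac{|w_T-w^*|}{|w_0-w^*|}\ge\rho^T.$$

*Gradient descent with step $2/(a+b)$ attains equality.*

*Proof.* Take $w^*=0$ and $w_0=1$. At first, treat the curvatures $h_i\in[a,b]$ as free variables. Put $\bar h=(a+b)/2$, $z_{-1}=1$ and $z_i=(1-h_i/\bar h)w_i$. Choosing $h_i$ amounts to choosing $z_i$ with $|z_i|\le\rho|w_i|$.

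The gradient at step $i$ is $\bar h(w_i-z_i)$. By induction, $w_t=\sum_{i=-1}^{t-1}c_{t,i}z_i$, with fixed coefficients that sum to $1$.

Let $\sigma_{-1}=1$, and let the ratios $\sigma_i/\sigma_{i-1}$ be independent random signs with mean $\rho$. Choose

$$z_i=\sigma_i\,\rho^{i+1}\,|w_i|/\mathbf E|w_i|.$$

This is admissible as long as $\mathbf E|w_i|\ge\rho^i$. For every $-1\le i<t$ it gives $\mathbf E[\sigma_{t-1}z_i]=\rho^{t-1-i}\rho^{i+1}=\rho^t$. Hence $\mathbf E|w_t|\ge\mathbf E[\sigma_{t-1}w_t]=\rho^t$, and the induction continues. So some curvature sequence has $|w_T|\ge\rho^T$.

It remains to realize this sequence by a function. Each $w_t$ is a polynomial in the $h_i$ with constant term $1$. If a query point is identically equal to an earlier one, delete that query and add its coefficients to those of the earlier one. Doing this successively gives an equivalent method with $T'\le T$ queries that are distinct as polynomials.

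Apply the bound $\rho^{T'}\ge\rho^T$ to that method. An arbitrarily small perturbation of the $h_i$ within $[a,b]$ makes the query points distinct and nonzero. Interpolate the $h_i$ by a continuous $h:\mathbb R\to[a,b]$, and set $f'(w)=h(w)w$.

The last claim follows from $|1-h/\bar h|\le\rho$. $\square$

## 5 Conclusion and Future Work

For nonincreasing delay laws with unbounded support and a finite eighth moment, fixed age weights give full acceleration exactly when the hazard rates are square-summable. Whenever the hazard rates tend to zero, the partial sums of their squares determine the loss, up to constants in the exponent.

The guarantees hold with high probability and almost surely, for exact gradients and delays that are independent of the objective. They do not bound the mean squared error, because the rare long steps cause large temporary errors. The following problems remain open:

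- find the sharp constant in front of $S(\kappa)$, and weaken the moment assumption;
- treat curvature matrices whose eigenvectors vary with $w$;
- allow gradient noise and dependent delays.
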